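# INFERENCE ON GENERALIZED MOMENTS WITH ARBITRARY CONVEX φ-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical φ-divergence statistic for a fixed number $k$ of generalized moments, given an i.i.d. sample whose moment vector has a finite nonsingular covariance. No differentiability is imposed on φ. It is only required to be convex, lower semicontinuous, finite on $(0,2)$, zero at 1, and not affine near 1. We show that a Gaussian calibration of the statistic gives confidence domains of asymptotically exact level, uniformly over all such φ. Under a moment of order $q>2$, the coverage error is $O(n^{1/q-1/2}\log^2 n)$, and an example with $k=1$ shows that the exponent is optimal. We also determine exactly which φ admit distribution-free critical values. Over the laws with a moment of order greater than two, this happens if and only if φ, minus its tangent at 1, is asymptotically even and regularly varying of index 2, and the limit is then chi-square. Over the laws with finite variance, one further condition is necessary and sufficient.

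*Index Terms* — φ-divergence, empirical likelihood, Wilks' theorem, random convex set, regular variation.

*AMS Classification:* 62G15, 62G20, 60F05.

## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from a probability measure $\mu_0$ on $\mathcal X$, and let $y_0=\int\Phi\,d\mu_0$ for a given map $\Phi:\mathcal X\to\mathbb R^k$. A value $y$ of this moment may be assessed by the cost of reweighting the sample so as to reach it:

$$T_n(y)=\inf\Big\{\frac1n\sum_{i=1}^n\varphi(w_i)\ :\ \frac1n\sum_{i=1}^n w_i=1,\ \ \frac1n\sum_{i=1}^n w_i\Phi(X_i)=y\Big\}.\tag{1.1}$$

The choice $\varphi=-\log$ gives the empirical likelihood of Owen (1990). For a general φ, Pelletier (2011, Theorem 5.2) obtains

$$\frac{2n}{\varphi''(1)}T_n(y_0)\xrightarrow{\mathcal D}\chi^2(k),\tag{1.2}$$

together with a normal limit at alternatives. From these he derives a confidence domain for $y_0$ and a consistent test. His assumptions include that the conjugate of φ is $\mathcal C^3$, with a domination condition on its third derivative.

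Versions of (1.2) appear in Baggerly (1998), Newey and Smith (2004), Broniatowski and Keziou (2012), and Duchi *et al* (2021). The last of these needs only a finite covariance and smoothness of φ near 1. The limit has been refined to higher order (DiCiccio *et al*, 1991; He and Lam, 2021) and extended to growing $k$ (Hjort *et al*, 2009; Shen and Xu, 2026). In all these works, φ has a finite positive second derivative at 1. This excludes the total variation distance, the powers $|w-1|^p$ with $p\ne2$, and divergences that charge differently for raising and for lowering a weight. For some nonsmooth choices, Gotoh *et al* (2020) give a deterministic sensitivity analysis. We are not aware of a distribution theory covering all of them.

Here the smoothness assumption is removed altogether. We compare $T_n(y)$ with the values of the same function $T_n$ at Gaussian perturbations of the sample moment. Theorem 5.1 shows that the resulting domains have asymptotically exact level and shrink to $y_0$, for every φ satisfying Assumption 1 below and every law with a finite nonsingular covariance. Its error bound does not depend on φ. The shape of the domain may be governed by a few extreme observations and need not converge, so the proof cannot go through a limit law for $T_n(y_0)$. Theorem 6.1 then gives necessary and sufficient conditions on φ for a chi-square limit. It also shows that, when they fail, no distribution-free critical value exists at any level.

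Thus we extend (1.2) and both statistical conclusions of Pelletier's theorem. We do not extend his normal limit at alternatives. Our rate is a worst case over φ, and it does not compete with the higher-order results available for smooth φ.

Several tools are borrowed. Calibration of a non-pivotal profile statistic by Gaussian simulation is used by Blanchet *et al* (2019) for Wasserstein distances. The smoothing and recursion of Section 4 follow Götze (1991) and Rinott and Rotar (1996), and the leave-one-out comparison is in the spirit of Chen and Shao (2007). Auerbach bases are used as in $\ell_1$ subsampling (Dasgupta *et al*, 2009).

Section 2 sets the notation. Section 3 bounds the total influence of the observations on the level sets of $T_n$, and Section 4 derives a normal approximation from such a bound. The confidence domains are studied in Section 5 and the chi-square limit in Section 6. Two lemmas are collected in an Appendix.

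## 2 Notation and definitions

**Assumption 1** *The function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, finite on $(0,2)$, and satisfies $\varphi(1)=0$. It is not affine on any neighborhood of 1.*

**Assumption 2** *The covariance matrix $\Sigma$ of $\Phi(X_1)$ is finite and nonsingular.*

Choose a subgradient $c$ of φ at 1 and set $f(u)=\varphi(1+u)-cu$. Then $f\ge0$ and $f(0)=0$. Moreover $f(s)+f(-s)$ is positive for $s>0$ and tends to infinity with $s$.

Let $\hat y_n$ and $\hat\Sigma_n$ be the mean and covariance of $\Phi$ under the empirical measure. We write $Z_i=\Sigma^{-1/2}(\Phi(X_i)-y_0)$, and $Z$ for a generic copy. Everything below is affinely invariant, so in the proofs we take $\Phi(X_i)=Z_i$ and denote by $\mathbb P_n$ the empirical law of the $Z_i$.

For a finitely supported law $P$ on $\mathbb R^k$ and $0\le x<\infty$, let

$$K_P(x)=\{P[uz]\ :\ Pu=0,\ Pf(u)\le x\}.$$

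Here $u$ is a function of $z$. By Jensen's inequality, we obtain the same set if $u$ is any random variable on a finite probability space carrying $z$. By Lemma A.1(i), $K_P(x)$ is compact and convex, the infimum in (1.1) is attained when finite, and $T_n$ vanishes only at $\hat y_n$. We have

$$\{y:T_n(y)\le x\}=\hat y_n+K_{\mathbb P_n}(x).\tag{2.1}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^k$, independent of the sample, with law $\gamma$. Define

$$V_n(y)=\mathbb P\Big(T_n\big(\hat y_n+n^{-1/2}\hat\Sigma_n^{1/2}G\big)\le T_n(y)\ \Big|\ X_1,\dots,X_n\Big),\qquad C_n(t)=\{y:V_n(y)\le t\}.$$

The domain $C_n(t)$ is a level set of $T_n$, hence convex. Its threshold can be computed by simulating $G$.

The symbol $C$, and the constants implied by $\lesssim$, depend only on $k$ in Sections 3 and 4, in Theorem 5.1 and in the Appendix. We set $Q=[-1,1]^k$. For a convex set $A$ and $r\ge0$, let $A^r=A+rQ$ and $A^{-r}=\{w:w+rQ\subset A\}$. There is $c_0\ge1$, depending only on $k$, such that

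$$\gamma(A^r\setminus A^{-r})\le c_0r\tag{2.2}$$

for all convex $A$ and all $r\ge 0$ (Bhattacharya and Ranga Rao, 1976, Corollary 3.2).

**Example 2.1** *Take $\varphi(w)=|w-1|$ on $\mathbb R$. Then $K_{\mathbb P_n}(x)=\frac x2(H_n-H_n)$, where $H_n$ is the convex hull of the sample. The shape of the domain is determined by the extreme points.*

**Example 2.2** *Take $\varphi(w)=(w-1)^4/w$ for $w>0$, and $+\infty$ otherwise. This function is strictly convex, essentially smooth and $\mathcal C^\infty$ on $(0,\infty)$. However $\varphi''(1)=0$, so (1.2) does not apply.*

## 3 Stability of the level sets

Consider lower semicontinuous convex functions $I,I_1,\dots,I_m$ from $\mathbb R^k$ to $[0,\infty]$, each vanishing at 0 and only there. We call this family *stable* if $I\le I_i$ for all $i$ and if, for every $w$, there are $\ell_1,\dots,\ell_m\in[0,1]$ such that

$$\sum_i\ell_i\le4k\qquad\text{and}\qquad I_i\big((1-\ell_i)w\big)\le I(w)\quad\text{for all }i.\tag{3.1}$$

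Given $z_1,\dots,z_n\in\mathbb R^k$, let

$$J(w)=\inf\Big\{\sum_jf(u_j)\ :\ \sum_ju_j=0,\ \sum_ju_jz_j=w\Big\}.$$

Let $J_i$ be the same infimum under the extra constraint $u_i=0$. Note that $J_i$ does not depend on $z_i$.

**Theorem 3.1** *Under Assumption 1, the family $(J,J_1,\dots,J_n)$ is stable, whatever the points $z_1,\dots,z_n$.*

**Proof.** Only (3.1) needs an argument, and we may assume that $w\neq0$ and $J(w)<\infty$. Let $u$ be optimal and put $M=\sum_j u_j^+=\sum_j u_j^-$. For each pair $e=(a,b)$ with $u_a>0>u_b$, set

$$\pi_e=u_a|u_b|/M,\qquad w_e=\pi_e(z_a-z_b).$$

Then $\sum_ew_e=w$.

Given numbers $t_e\in[0,1]$, put $u'_a=\sum_bt_{(a,b)}\pi_{(a,b)}$ and $u'_b=-\sum_at_{(a,b)}\pi_{(a,b)}$, and put $u'_j=0$ when $u_j=0$. Each $u'_j$ lies between $0$ and $u_j$, so $f(u'_j)\le f(u_j)$. Also $\sum_j u'_j=0$ and $\sum_j u'_jz_j=\sum_et_ew_e$. Hence $J_i\le J(w)$ on the Minkowski sum of segments

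$$Y_i=\sum_{e\not\ni i}[0,w_e].$$

Consider the seminorm $N(\theta)=\sum_e|\langle\theta,w_e\rangle|$. By Auerbach's lemma, there are $\theta_1,\dots,\theta_d$, with $d\le k$ and $N(\theta_j)=1$, such that every $\theta$ equals $\sum_j c_j\theta_j$ modulo the kernel of $N$, with $|c_j|\le N(\theta)$. Set $\lambda_e=\sum_j|\langle\theta_j,w_e\rangle|$. Then $\sum_e\lambda_e=d$, and $|\langle\theta,w_e\rangle|\le\lambda_eN(\theta)$ for all $\theta$. The numbers $p_i=\sum_{e\ni i}\lambda_e$ have sum at most $2k$.

Fix $\theta$ and write $N_\pm=\sum_e\langle\theta,w_e\rangle^\pm$. If $p_i\le1/2$, the support function of $Y_i$ at $\theta$ is at least

$$N_+-p_i(N_++N_-)\ \ge\ (1-p_i)(N_+-N_-)=(1-p_i)\langle\theta,w\rangle.$$

Thus $(1-p_i)w\in Y_i$ whenever $p_i\le 1/2$. Since $Y_i$ is convex and contains 0, (3.1) holds with $\ell_i=\min(2p_i,1)$. □

Stability is preserved by invertible linear changes of variable. It is also preserved by the regularization

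$$I^{(j)}(w)=\min_v\{I(v)+j|w-v|\},\qquad j=1,2,\dots,\tag{3.2}$$

applied to each member of the family: use for $w$ the numbers $\ell_i$ attached to a minimizer $v$. The functions $I^{(j)}$ are finite and increase to $I$.

## 4 Normal approximation over random convex sets

**Theorem 4.1** *Let $\xi_1,\dots,\xi_m$ be i.i.d. centered vectors in $\mathbb R^k$, with covariance $m^{-1}\mathrm{Id}$ and $|\xi_i|\le\varepsilon$, and let $S=\sum_i\xi_i$. Let $(I,I_1,\dots,I_m)$ be a stable family of finite functions depending measurably on $(\xi_1,\dots,\xi_m)$, where $I_i$ does not depend on $\xi_i$. Set $V(w)=\gamma\{v:I(v)\le I(w)\}$. Then, for all $a\in\mathbb R^k$ and $t\in(0,1)$,*

$$\big|\mathbb P(V(S+a)\le t)-t\big|\le C\big(\varepsilon\log^2(2+1/\varepsilon)+|a|\big).$$

**Proof.** We may assume that $\varepsilon$ is small, and we write $L=\log(1/\varepsilon)$. Note that $1/m\le\varepsilon^2$.

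The map $x\mapsto\gamma\{I\le x\}$ is continuous and increases strictly from 0 to 1. For $s\in(0,1)$, let $A_s=\{I\le x_s\}$ and $A_{i,s}=\{I_i\le x_{i,s}\}$ be the level sets of Gaussian measure $s$. Then $A_s=\{V\le s\}$ and $x_{i,s}\ge x_s$. All these sets are taken to be empty for $s\le0$ and equal to $\mathbb R^k$ for $s\ge1$.

Let $W_\tau=\sqrt{1-\tau}\,S+\sqrt\tau\,G$, with $G$ independent of the $\xi_i$. Let $\Delta\in[0,1]$ be the smallest number such that, for all $\tau,t\in[0,1]$ and $r\ge0$,

$$\mathbb P(W_\tau\in A_t^r)\le t+2c_0r+\Delta,\qquad\mathbb P(W_\tau\in A_t^{-r})\ge t-2c_0r-\Delta.\tag{4.1}$$

It suffices to show that $\Delta\lesssim\varepsilon L^2$, since we may then take $\tau=0$ and $r=|a|$.

*Step 1: test functions.* Fix $t\in[0,1]$, $r\in[0,1]$ and $\delta\in[\varepsilon,1]$, and put $h_0=r+\delta$. For the first inequality in (4.1), take $\mathcal T=[t,t+\delta]$ and $r'=h_0$. For the second, take $\mathcal T=[t-\delta,t]$ and $r'=-h_0$.

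Let $\chi$ be a fixed smooth probability density supported in $Q$, and let $\chi_\delta=\delta^{-k}\chi(\cdot/\delta)$. Define

$$\Theta=\frac1\delta\int_{\mathcal T}\mathbf 1_{A_s^{r'}}*\chi_\delta\,ds,$$

and define $\Theta_i$ in the same way from the sets $A_{i,s}$. Let

$$D(w)=\inf\{h>0:\ w\in A_{t+h}^h\setminus A_{t-h}^{-h}\}\le1.$$

By (4.1), for all $\tau$ and $h>0$,

$$\mathbb P(D(W_\tau)<h)\lesssim h+\Delta.\tag{4.2}$$

Finally, set

$$\Psi_i(w)=\delta^{-k-1}\int_{\mathcal T}\mathrm{vol}\big((A_s^{r'}\,\triangle\,A_{i,s}^{r'})\cap(w+2\delta Q)\big)\,ds,\qquad\Psi=\sum_i\Psi_i .$$

If $D(w)\ge10h_0$, then $\Theta$ is constant on $w+2\delta Q$. Hence, for $|\zeta|\le\delta$,

$$\begin{aligned}|\nabla^j\Theta(w+\zeta)|&\lesssim\delta^{-j}\mathbf 1\{D(w)<10h_0\},&&1\le j\le3,\\ |\nabla^j(\Theta-\Theta_i)(w+\zeta)|&\lesssim\delta^{-j}\Psi_i(w),&&0\le j\le3.\end{aligned}\tag{4.3}$$

*Step 2: total influence.* We claim that

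$$\Psi(w)\lesssim\frac{1+|w|}\delta\ \text{ for all }w,\qquad\Psi(w)\lesssim\frac{1+|w|}{D(w)}\ \text{ if }D(w)\ge10h_0.\tag{4.4}$$

Only levels $s\in(0,1)$ contribute, and we treat the two parts of the symmetric difference separately.

The *inner part* $A_s^{r'}\setminus A_{i,s}^{r'}$ is contained in $K^{r'}\setminus K_i^{r'}$, where $K=\{I\le x_s\}$ and $K_i=\{I_i\le x_s\}$. By Lemma A.2(ii), it contributes at most $C(1+|w|)/\delta$ to $\Psi(w)$.

For the *outer part* $A_{i,s}^{r'}\setminus A_s^{r'}$, fix a point $v$ and set

$$x(v)=\inf\{x>0:v\in\{I\le x\}^{r'}\},\quad \sigma(v)=\gamma\{I\le x(v)\},\quad m_i(v)=\sigma(v)-\gamma\{I_i\le x(v)\}.$$

By Lemma A.2(i), $\sum_im_i(v)\lesssim1$. If $v$ lies in the outer part at level $s$, then $x_s\le x(v)\le x_{i,s}$, because $I\le I_i$. This gives

$$\sigma(v)-m_i(v)\le s\le\sigma(v).\tag{4.5}$$

Integrating first in $s$ and then in $v$, the outer part contributes at most $C/\delta$. The first bound in (4.4) follows.

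Now suppose that $h=D(w)/2\ge5h_0$. Then either $w\in A_{t-h}^{-h}$ or $w\notin A_{t+h}^h$.

In the first case, $v+\frac{2h}5Q\subset A_s^{r'}$ for all $v\in w+2\delta Q$ and $s\in\mathcal T$. So $v$ lies in no outer part, and by Lemma A.2(iii) it lies in the inner part for at most $C(1+|w|)/h$ indices $i$.

In the second case, every $v\in w+2\delta Q$ lies outside $A_{t+h}^{r'}$. So $v$ lies in no inner part, and $\sigma(v)\ge t+h$. By (4.5), it can lie in an outer part only if $m_i(v)\ge4h/5$, which holds for at most $C/h$ indices. This proves (4.4).

*Step 3: two expectations.* Let $\xi'_1,\dots,\xi'_m$ be an independent copy of the $\xi_i$. Set $\Lambda=\sum_i(|\xi_i|^2+|\xi'_i|^2)$ and $H=h_0+\Delta\ge\delta$.

By Bernstein's inequality, $G$, $S$ and $\Lambda$ have bounded moments of every order. Moreover $|G|^2+|S|^2\le CL$ and $\Lambda\le C$ outside an event of probability $\varepsilon^8$. That event is handled by the Cauchy–Schwarz inequality and the first bound in (4.4). On its complement, we use (4.4) and sum (4.2) over dyadic values of $h$ between $h_0$ and 1. This yields

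$$\mathbb E\big[|G|\,\Psi(W_\tau)\big]\lesssim L\,(L+H/\delta)\lesssim L^2H/\delta,\tag{4.6}$$

$$\mathbb E\Big[(1+|G|^2)\big(\Lambda\mathbf 1\{D(W_\tau)<10h_0\}+\varepsilon^2\Psi(W_\tau)\big)\Big]\lesssim LH.\tag{4.7}$$

*Step 4: interpolation.* Let $\psi(\tau)=\mathbb E\Theta(W_\tau)$. For $\tau\in(0,1)$, write $\alpha=\sqrt{1-\tau}$ and $W=W_\tau$. Gaussian integration by parts gives

$$-2\psi'(\tau)=\sum_iR_i(\Theta),\qquad R_i(g)=\mathbb E\big[\alpha^{-1}\langle\xi_i,\nabla g(W)\rangle-m^{-1}\operatorname{tr}\nabla^2g(W)\big].$$

We split $\Theta=\Theta_i+(\Theta-\Theta_i)$. In $R_i(\Theta-\Theta_i)$, we move one derivative onto the density of $G$. By (4.3), (4.6) and $1/(m\delta)\le\varepsilon$,

$$\sum_i|R_i(\Theta-\Theta_i)|\lesssim\frac{\varepsilon}{\sqrt{\tau(1-\tau)}}\cdot\frac{L^2H}\delta.\tag{4.8}$$

Next, $\xi_i$ is centered and independent of $(\Theta_i,W')$, where $W'=W-\alpha\xi_i$. Hence

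$$R_i(\Theta_i)=\int_0^1\mathbb E\,\nabla^2\Theta_i(W'+u\alpha\xi_i)[\xi_i,\xi_i]\,du-\mathbb E\,\nabla^2\Theta_i(W)[\xi'_i,\xi'_i].$$

The two terms would be equal if both Hessians were evaluated at $W'$. So $R_i(\Theta_i)$ is a difference of integrals, against measures of mass at most one, of terms

$$\mathbb E\,\nabla^3\Theta_i(W+\zeta)[\eta,\eta,\xi_i].$$

Here $\eta\in\{\xi_i,\xi_i'\}$, $|\zeta|\le\varepsilon$, and $\zeta$ does not depend on $G$. We bound such a term either directly, or after moving two derivatives onto the density of $G$. By (4.3) and (4.7),

$$\sum_i|R_i(\Theta_i)|\lesssim\frac{\varepsilon LH}\delta\min(\delta^{-2},\tau^{-1}).\tag{4.9}$$

Integrating (4.8) and (4.9) gives $|\psi(\tau)-\psi(1)|\le C_1\varepsilon L^2H/\delta$ for all $\tau\in[0,1]$, where $C_1\ge1$ depends only on $k$.

*Step 5: conclusion.* Take $\delta=2C_1\varepsilon L^2$. For the first choice of $\mathcal T$ and $r'$, the function $\Theta$ lies between the indicators of $A_t^r$ and $A_{t+\delta}^{r+2\delta}$. Since $G$ is independent of these sets, (2.2) gives

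$$\mathbb P(W_\tau\in A_t^r)\le t+\delta+c_0(r+2\delta)+\tfrac12(r+\delta+\Delta)\le t+2c_0r+C\delta+\tfrac12\Delta.$$

For the second choice, $\Theta$ lies between the indicators of $A_{t-\delta}^{-r-2\delta}$ and $A_t^{-r}$, and we get the matching lower bound. Both inequalities in (4.1) are trivial for $r>1$. Therefore $\Delta\le C\delta+\Delta/2$, and $\Delta\lesssim\varepsilon L^2$. □

## 5 Nonparametric inference on the Φ-moment

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $\varepsilon>0$ satisfy*

$$\mathbb E\big[|Z|^2\mathbf 1\{|Z|>\varepsilon\sqrt n\}\big]\le\varepsilon^2.\tag{5.1}$$

*Then, with a constant $C$ depending only on $k$,*

$$\sup_{0<t<1}\big|\mathbb P(y_0\in C_n(t))-t\big|\le C\varepsilon\log^2(2+1/\varepsilon).$$

*In particular, the left side tends to 0, uniformly in φ. If $\|Z\|_q<\infty$ for some $q\in(2,\infty]$, it is at most $C\|Z\|_q\,n^{1/q-1/2}\log^2n$ for $n\ge2$.*

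*(ii) For each $t\in(0,1)$, the diameter of $C_n(t)$ is $O_P(n^{-1/2}\max_i|Z_i|)=o_P(1)$, uniformly in φ.*

Thus $C_n(1-\alpha)$ is a confidence domain of asymptotic level $1-\alpha$. The associated test is consistent against every fixed alternative.

**Proof.** (i) Every fixed $\varepsilon>0$ satisfies (5.1) for large $n$, and $\varepsilon=\|Z\|_q\,n^{1/q-1/2}$ satisfies it for all $n$. So only the main inequality has to be proved. We may assume that $\varepsilon$ is small.

Put $b=\varepsilon\sqrt n$ and $L=\log(1/\varepsilon)$. Since $k\le b^2+\varepsilon^2$, we have $1/n\lesssim\varepsilon^2$. Call $Z_i$ *large* if $|Z_i|>b$. By (5.1),

$$\mathbb P(|Z|>b)\le1/n,\qquad\mathbb E\big[|Z|\mathbf 1\{|Z|>b\}\big]\le\varepsilon/\sqrt n.$$

So the number $n-m$ of large observations is at most $1/\varepsilon$, outside an event of probability $\varepsilon$ which we discard. Then $m/n=1+O(\varepsilon)$.

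Condition on the indices and the values of the large observations. The other $m$ observations are i.i.d., with mean $\nu=O(\varepsilon/\sqrt n)$ and covariance $\Sigma_b=\mathrm{Id}+O(\varepsilon^2)$. Let $B=(m\Sigma_b)^{1/2}$. For these observations put $\xi_i=-B^{-1}(Z_i-\nu)$, so that $|\xi_i|\lesssim\varepsilon$. Then

$$w_0:=-B^{-1}\sum_{i=1}^nZ_i=S+a,$$

where $S=\sum_i\xi_i$ and $a$ is conditionally constant. Off the discarded event, $|a|$ has expectation $O(\varepsilon)$.

Define $J$ and $J_i$ from all $n$ points $Z_1,\dots,Z_n$. Set $I(w)=J(Bw)/n$, and $I_i(w)=J_i(Bw)/n$ for the indices that are not large. Then $I(w)=T_n(\hat y_n+Bw/n)$ and $I(w_0)=T_n(y_0)$. By Theorem 3.1, we may apply Theorem 4.1 conditionally to the regularized family (3.2). Writing $U_j=\gamma\{I^{(j)}\le I^{(j)}(w_0)\}$, we obtain

$$\sup_{j\ge1}\ \sup_{0<t<1}|\mathbb P(U_j\le t)-t|\lesssim\varepsilon L^2.\tag{5.2}$$

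It remains to compare $U_j$ with $V_n(y_0)$. Let $U=\gamma\{I\le I(w_0)\}$. A finite level of $I$ is attained at most once on each ray from 0, so it is attained on a null set. Hence $U_j\to U$ if $I(w_0)<\infty$. If $I(w_0)=\infty$, then $U=1$ and $\liminf U_j\ge\gamma\{I<\infty\}$. In both cases,

$$\limsup_j|U_j-U|\le\gamma\{I=\infty\}.\tag{5.3}$$

Outside an event of probability $C\varepsilon$, we have

$$\|\hat\Sigma_n-\mathrm{Id}\|\lesssim\varepsilon L,\qquad\max_i|Z_i|\le\sqrt{\varepsilon n}.\tag{5.4}$$

For the first bound, apply Bernstein's inequality to the entries of $Z_iZ_i^t\mathbf 1\{|Z_i|\le b\}$. Then apply Markov's inequality to the contribution of the large observations and to $|\hat y_n|^2$, both of which have expectation $O(\varepsilon^2)$. The second bound follows from (5.1) and a union bound.

On the event (5.4), consider the weights $1+\langle Z_i-\hat y_n,\hat\Sigma_n^{-1}Bw/n\rangle$. They satisfy the constraints of (1.1) at $y=\hat y_n+Bw/n$, and they lie in $(0,2)$ when $|w|\le\varepsilon^{-1/2}/C$. Hence $\gamma\{I=\infty\}\lesssim\varepsilon$.

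Finally, $V_n(y_0)$ is the measure of $\{I\le I(w_0)\}$ under the centered Gaussian law with covariance $nB^{-1}\hat\Sigma_nB^{-1}=\mathrm{Id}+O(\varepsilon L)$. By Pinsker's inequality, $|V_n(y_0)-U|\lesssim\varepsilon L$. With (5.3), this gives $\limsup_j|U_j-V_n(y_0)|\lesssim\varepsilon L$ outside an event of probability $C\varepsilon$. The claim follows from (5.2) and Fatou's lemma.

(ii) Let $y\in C_n(t)$. Then $T_n(y)<\infty$. Let $u$ be optimal for $y$, and set $M=\mathbb P_nu^+$. By Lemma A.1(i), $|y-\hat y_n|\le2M\max_i|Z_i|$, and $K_{\mathbb P_n}(T_n(y))$ contains the centered ball of radius $Md(\mathbb P_n)/2$. This ball has measure at most $t$ under $\mathcal N(0,\hat\Sigma_n/n)$. Hence

$$\sqrt n\,M\le\frac{2\kappa\|\hat\Sigma_n\|^{1/2}}{d(\mathbb P_n)},\qquad\text{where }\mathbb P(|G|\le\kappa)=t.$$

The right side does not involve φ. It is $O_P(1)$, because $d(\mathbb P_n)\to\inf_{|\theta|=1}\mathbb E|\langle\theta,Z\rangle|>0$ by the uniform law of large numbers. Lastly, $\max_i|Z_i|=o_P(\sqrt n)$ under Assumption 2. □

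The power of $n$ in (i) cannot be improved, even for one fixed φ.

**Proposition 5.2** *Let $k=1$, $\varphi(w)=((1-w)^+)^2$, $2<q<\infty$ and $1/2<t<1$. There are laws, depending on $n$ and satisfying $\mathbb E|Z|^q\le3$, for which*

$$\mathbb P(y_0\in C_n(t))=t-(c_t+o(1))\,n^{1/q-1/2},\qquad c_t>0.$$

**Proof.** Let $b=n^{1/q}$ and $\varepsilon=b/\sqrt n$. Let $\Phi(X)$ take each of the values $\pm b$ with probability $1/n$, and be a symmetric sign otherwise. Its variance is at least 1, so $\mathbb E|Z|^q\le3$. In this proof we work with $Y_i=\Phi(X_i)$, without standardizing.

If $\mathbb P_nu=0$, then $\mathbb P_n[uY]\le\mathbb P_n[u^-(\max_iY_i-Y)]$, with equality when $u^+$ is carried by the maximum. So by the Cauchy–Schwarz inequality, $K_{\mathbb P_n}(x)=\sqrt x\,[-d_-,d_+]$, where

$$d_+^2=\hat\Sigma_n+(\max_iY_i-\hat y_n)^2,\qquad d_-^2=\hat\Sigma_n+(\min_iY_i-\hat y_n)^2.$$

Thus $0\in C_n(t)$ if and only if $-a_+\le\sqrt n\,\hat y_n/\hat\Sigma_n^{1/2}\le a_-$, where $a_+/a_-=d_+/d_-$ and $\gamma([-a_-,a_+])=t$.

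Let $N_\pm$ count the values $\pm b$, and write $\sqrt n\,\hat y_n=(N_+-N_-)\varepsilon+R$. Outside an event of probability $O(1/n)$, we have $N_++N_-\le\log n$ and $|R|\le\log n$, and both signs occur. Then $\hat y_n=o(\varepsilon)$ and $\hat\Sigma_n=1+o(\varepsilon)$. Given such values of $N_\pm$, the variable $R$ is within $o(\varepsilon)$ of $\mathcal N(0,1)$ in Kolmogorov distance, by the Berry–Esseen theorem. All these estimates are uniform.

If $N_+$ and $N_-$ are both zero or both positive, then $d_+/d_-=1+o(\varepsilon)$. The interval is symmetric up to $o(\varepsilon)$, so the shift acts only at second order. The conditional coverage is $t+o(\varepsilon)$.

If $N_+>0=N_-$, then $d_+/d_-$ is of order $b$. Let $z>0$ be the standard normal $t$-quantile and $g$ the normal density. Then $a_-=z+o(\varepsilon)$ and $a_+$ is of order $b$, so the conditional coverage is $t-N_+\varepsilon g(z)+o(\varepsilon)$. The case $N_->0=N_+$ is symmetric.

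Since $\mathbb E[N_+\mathbf 1\{N_-=0\}]\to1/e$, the result holds with $c_t=2g(z)/e$. □

## 6 Characterization of the chi-square limit

Among the laws of $\Phi(X)$ satisfying Assumption 2, let $\mathcal P_0$ be the finitely supported ones, let $\mathcal P_{2+}$ be those with a moment of some order $q>2$, and let $\mathcal P_2$ be all of them.

We say that φ is *distribution-free on* a class $\mathcal P$ if, for at least one $t\in(0,1)$, there is a deterministic sequence $x_n$ such that $\mathbb P(T_n(y_0)\le x_n)\to t$ for every law in $\mathcal P$. Consider the conditions

$$\lim_{s\downarrow0}\frac{f(su)}{f(s)}=u^2\quad\text{for all }u\in\mathbb R,\tag{6.1}$$

$$\sup_{0<s\le s'\le s_0}\frac{f(s)/s^2}{f(s')/s'^2}<\infty\quad\text{for some }s_0>0,\tag{6.2}$$

and the conclusion

$$\frac{T_n(y_0)}{f(n^{-1/2})}\xrightarrow{\mathcal D}\chi^2(k).\tag{6.3}$$

Condition (6.1) forces φ to be differentiable at 1, so it does not depend on the choice of subgradient.

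**Theorem 6.1** *Suppose that Assumption 1 holds, and fix $k\ge1$.*

*(i) The following are equivalent: (a) φ is distribution-free on $\mathcal P_0$; (b) (6.1) holds; (c) (6.3) holds for every law in $\mathcal P_{2+}$.*

*(ii) The following are equivalent: (a) φ is distribution-free on $\mathcal P_2$; (b) (6.1) and (6.2) hold; (c) (6.3) holds for every law in $\mathcal P_2$.*

If $f(u)\sim\varphi''(1)u^2/2$ with $\varphi''(1)>0$, both conditions hold and (6.3) reduces to (1.2). They also hold when $f(u)=u^2/\log(1/|u|)$ near 0. When $f(u)=u^2\log(1/|u|)$ near 0, the chi-square limit holds on $\mathcal P_{2+}$ but fails for some law with finite variance. The functions in Examples 2.1 and 2.2 violate (6.1), and so does $f(u)=(u^+)^2+2(u^-)^2$. Theorem 5.1 applies to all of these.

**Proof.** In both parts, (c) clearly implies (a).

*Step 1: (b) implies (c).* Suppose that $\mathbb E|Z|^q<\infty$, with $q>2$ in (i) and $q=2$ in (ii). Let $g_n(u)=f(u/\sqrt n)/f(1/\sqrt n)$. By (6.1) and convexity, $g_n(u)\to u^2$ locally uniformly. Consequently the conjugates satisfy $g_n^*(v)\to v^2/4$ locally uniformly. Put

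$$F_n(w)=\frac{T_n(\hat y_n+w/\sqrt n)}{f(n^{-1/2})}=\inf\{\mathbb P_ng_n(u):\ \mathbb P_nu=0,\ \mathbb P_n[uZ]=w\}.$$

It suffices to prove that

$$F_n(w)\to|w|^2\quad\text{in probability, uniformly on compact sets},\tag{6.4}$$

because (6.3) then follows on taking $w=-\sqrt n\,\hat y_n$.

Let $p=1+2/q$. There are $c_1,s_0>0$ such that $g_n(u)\ge c_1|u|^p$ for $1\le|u|\le s_0\sqrt n$. In (ii), this follows from (6.2) and $f(-s)\sim f(s)$. In (i), it is Potter's bound: a function regularly varying of index 2 at 0 satisfies $f(s')/f(s)\ge c_1(s'/s)^p$ for $p<2$ and small $s\le s'$ (Bingham *et al*, 1987, Theorem 1.5.6).

By convexity, $g_n(u)\ge c_1(s_0\sqrt n)^{p-1}|u|$ for $|u|\ge s_0\sqrt n$. Since $(p-1)/2=1/q$ and $p/(p-1)\le q$, there are $c_2,c_3>0$ such that

$$0\le g_n^*(v)\le c_2(1+|v|^q)\qquad\text{for }|v|\le c_3n^{1/q}.$$

Now $\max_i|Z_i|=o_P(n^{1/q})$. By truncation and the law of large numbers, $\mathbb P_ng_n^*(2\langle w,Z\rangle)\to|w|^2$ in probability, uniformly on compact sets. The Fenchel–Young inequality gives

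$$F_n(w)\ge2|w|^2-\mathbb P_ng_n^*(2\langle w,Z\rangle),$$

which is the lower bound in (6.4).

For the upper bound, let $Y=Z\mathbf 1\{|Z|\le R\}$ with $R$ large, and let $\bar Y=\mathbb P_nY$. The matrix $M_n=\mathbb P_n[Z(Y-\bar Y)^t]$ converges to $M_R=\mathbb E[YY^t]$. The function $u=\langle Y-\bar Y,M_n^{-1}w\rangle$ is feasible and bounded. Its cost tends to $w^tM_R^{-1}\operatorname{Cov}(Y)M_R^{-1}w$, uniformly on compact sets. Letting $R\to\infty$ proves (6.4).

*Step 2: under (a), the level sets become balls.* Suppose that (a) of (i) holds, with level $t$ and sequence $x_n$. Let $P\in\mathcal P_0$ be centered with identity covariance, and put $B_n(P)=\sqrt nK_P(x_n)$.

For each $\lambda<1$, Lemma A.1(ii) shows that, with probability tending to one,

$$\lambda K_P(x_n)\subset K_{\mathbb P_n}(x_n)\subset\lambda^{-1}K_P(x_n).$$

The central limit theorem holds uniformly over convex sets (Ranga Rao, 1962), and $\gamma(\lambda A)\ge\lambda^k\gamma(A)$ for every Borel set $A$. By (2.1), it follows that $\gamma(B_n(P))\to t$.

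By Lemma A.1(i), the ratio of the outer to the inner radius of $B_n(P)$ about 0 is bounded. Since $t<1$, these sets are uniformly bounded. By Blaschke's selection theorem, they form a relatively compact sequence for the Hausdorff distance. Let $A$ be a limit point; it has measure $t$.

Let $O$ be an orthogonal matrix, and let $P'$ be the image of $P$ under $O$. Then $B_n(P')=OB_n(P)$. The mixture $(P+P')/2$ is again a standardized member of $\mathcal P_0$, so $\gamma(B_n((P+P')/2))\to t$. By Lemma A.1(iii),

$$\gamma\big(\tfrac12(A+OA)\big)\le t=\sqrt{\gamma(A)\gamma(OA)}.$$

This is a case of equality in the Prékopa–Leindler inequality, applied to the restrictions of the Gaussian density to $A$ and to $OA$. By Dubuc (1977), equality for two functions with positive integrals forces one to be, almost everywhere, a multiple of a translate of the other. A nontrivial translate of the Gaussian density is not proportional to it on any open set. Therefore $OA=A$.

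Since $O$ is arbitrary, $B_n(P)$ converges to the centered ball of radius $\kappa$, where $\mathbb P(|G|\le\kappa)=t$. In particular, $x_n>0$ for large $n$.

*Step 3: (a) implies (6.1).* Set $h_n(u)=f(\kappa u/\sqrt n)/x_n$. Fix a finite probability space with positive weights. Let $\mathcal H$ be the Euclidean space of its centered random variables, and let

$$\mathcal U_n=\{u\in\mathcal H:\ \mathbb Eh_n(u)\le1\}.$$

Take a unit vector $Y\in\mathcal H$, and apply Step 2 to the law of $Y$ completed by $k-1$ independent signs. By Jensen's inequality, the support function of $\mathcal U_n$ at $Y$ equals that of $B_n(P)/\kappa$ in the first coordinate direction. It therefore tends to 1. Hence $\mathcal U_n$ converges to the unit ball of $\mathcal H$.

Thus, for every finitely supported $Y$ with mean 0 and variance 1, and for large $n$, we have $\mathbb Eh_n(\lambda Y)\le1$ if $0<\lambda<1$ and $\mathbb Eh_n(\lambda Y)>1$ if $\lambda>1$.

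Every real number is an atom of some such $Y$, so the convex functions $h_n$ are eventually bounded on each compact set. Any locally uniform limit point $h$ is finite and convex, with $h\ge0$ and $h(0)=0$. By continuity in $\lambda$, it satisfies $\mathbb Eh(Y)=1$ for all such $Y$.

Let $F$ be a finite set containing $-2,0,2$. Some law with mean 0 and variance 1 has support exactly $F$. Perturbing its weights shows that $h$ is annihilated by every signed measure on $F$ that annihilates $1$, $u$ and $u^2$. As $F$ is arbitrary, $h$ is a polynomial of degree at most two. The conditions above then give $h(u)=u^2$.

So $h_n(u)\to u^2$ locally uniformly. Taking $n=\lfloor\kappa^2/s^2\rfloor$ yields (6.1), which completes (i). We also obtain

$$x_n\sim\kappa^2f(n^{-1/2}).\tag{6.5}$$

*Step 4: (a) of (ii) implies (6.2).* By Step 3, (6.1) and (6.5) hold. Put $\ell(s)=f(s)/s^2$, and suppose that (6.2) fails. Then there are $s_j\le s'_j\to0$ with $\ell(s_j)/\ell(s'_j)\to\infty$. Since (6.1) holds locally uniformly, $s_j/s'_j\to0$. Passing to a subsequence, we may assume that

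$$\ell(s_j)/\ell(s'_j)\ge4^j,\qquad s_j/s'_j\le4^{-j},$$

and that the numbers $b_j=2^{-j}s'_j/s_j$ are distinct.

Let $p_j=2^j(s_j/s'_j)^2$, so that $\sum_jp_j<1$ and $p_jb_j^2=2^{-j}$. With probability $p_j$, let $\Phi(X)$ be uniform on the $2k$ points $\pm b_je_l$, where $(e_l)$ is the canonical basis. Otherwise let $\Phi(X)=0$. This law is centered with covariance $k^{-1}\mathrm{Id}$, so it belongs to $\mathcal P_2$.

Take $n=n_j=\lfloor s_j^{-2}\rfloor$. Since $n_jp_j\to\infty$, the empirical masses $\pi_{l,\pm}$ of the points $\pm b_je_l$ are equivalent in probability to $p_j/(2k)$. Define

$$u(\pm b_je_l)=\mp\frac{\langle\hat y_n,e_l\rangle}{2b_j\pi_{l,\pm}},$$

and $u=0$ elsewhere. The weights $1+u$ satisfy the constraints of (1.1) at $y_0=0$. As $\hat y_n=O_P(s_j)$ and $p_jb_j=s_j/s'_j$, we have $\max|u|=O_P(s'_j)$. By (6.1),

$$T_{n_j}(y_0)=O_P\big(p_jf(s'_j)\big)=O_P\big(2^js_j^2\ell(s'_j)\big)=o_P\big(f(n_j^{-1/2})\big).$$

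By (6.5), the coverage tends to 1 along $n_j$. This contradicts (a). □

Under the conditions of Step 1, (6.4) also shows that $V_n(y_0)$ differs by $o_P(1)$ from the $\chi^2(k)$ distribution function evaluated at $T_n(y_0)/f(n^{-1/2})$. So in the classical case, the calibration of Section 5 agrees asymptotically with the usual one.

## A Technical Lemmas

**Lemma A.1** *Suppose that Assumption 1 holds. Let $P$ and $P'$ be finitely supported laws on $\mathbb R^k$, and set $d(P)=\inf_{|\theta|=1}P|\langle\theta,z-Pz\rangle|$.*

*(i) Suppose that $Pu=0$ and $Pf(u)\le x$, and let $M=Pu^+$. Then $f(M)+f(-M)\le x$ and $|P[uz]|\le2M\max|z|$. Moreover $K_P(x)$ contains the centered ball of radius $Md(P)/2$.*

*(ii) If $P'\ge\lambda P$ with $0<\lambda\le1$, then $K_{P'}(x)\supset\lambda K_P(x)$.*

*(iii) $\frac12\big(K_P(x)+K_{P'}(x)\big)\subset K_{(P+P')/2}(x)$.*

**Proof.** (i) We have $f(u)=f(u^+)+f(-u^-)$ and $Pu^-=M$, so Jensen's inequality gives the first claim. It shows that the feasible $u$ form a bounded set, whence $K_P(x)$ is compact. The second claim follows from $P|u|=2M$.

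For the third, let $Y=\langle\theta,z-Pz\rangle$ and $v=(\operatorname{sgn}Y-P\operatorname{sgn}Y)/2$. Then $|v|\le1$ and $Pv=0$, so by convexity $Pf(Mv)\le(f(M)+f(-M))/2\le x$. Hence the support function of $K_P(x)$ at $\theta$ is at least $M\,P[vY]=M\,P|Y|/2$.

(ii) Given $u$ feasible for $P$, use $\lambda u\,dP/dP'$ under $P'$. It is feasible because $f(\alpha u)\le\alpha f(u)$ for $\alpha\in[0,1]$.

(iii) Given $u$ and $u'$ feasible for $P$ and $P'$, use $(u\,dP+u'\,dP')/(dP+dP')$ and apply Jensen's inequality. □

**Lemma A.2** *Let $(I,I_1,\dots,I_m)$ be a stable family of finite functions. For $x>0$, let $K=\{I\le x\}$ and $K_i=\{I_i\le x\}$. Let $|r|\le2$ and $\delta,d\in(0,1]$.*

*(i) $\sum_i\gamma(K\setminus K_i)\lesssim1$.*

*(ii) For all $w$, $\ \sum_i\mathrm{vol}\big((K^r\setminus K_i^r)\cap(w+2\delta Q)\big)\lesssim(1+|w|)\delta^{k-1}$.*

*(iii) If $v+dQ\subset K^r$, then $\#\{i:v\notin K_i^r\}\lesssim(1+|v|)/d$.*

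**Proof.** Along a given ray from 0, let $\rho$ and $\rho_i\le\rho$ be the radial functions of $K$ and $K_i$. Applying (3.1) at the boundary point of $K$ on this ray gives

$$\sum_i(1-\rho_i/\rho)\le4k.\tag{A.1}$$

(i) We have $\int_{\rho_i}^\rho s^{k-1}e^{-s^2/2}ds\lesssim1-\rho_i/\rho$. This is clear if $\rho_i<\rho/2$. Otherwise, it holds because the integrand is $O(1/\rho)$ on $[\rho/2,\rho]$. Now use (A.1) and polar coordinates.

For (ii) and (iii), we first reduce to $r=0$. If $r>0$, the sets $K^r$ and $K_i^r$ also satisfy (A.1), since $Q$ is convex and contains 0. If $r<0$, then $K^r$ is the intersection of the translates $K+re$ over the $2^k$ vertices $e$ of $Q$, and likewise for $K_i^r$. It then suffices to apply the case $r=0$ at each of the $2^k$ translated points.

(ii) Let $R=|w|+2\sqrt k\,\delta$. The rays that meet $w+2\delta Q$ fill a solid angle $O((\delta/R)^{k-1})$, and the polar Jacobian is at most $R^{k-1}$ on this cube. It remains to show that, on each ray, the parts of the segments $(\rho_i,\rho]$ lying in the cube have total length $O(R)$.

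If $\rho\le2R$, this follows from (A.1). If $\rho>2R$, only indices with $\rho_i<\rho/2$ contribute. There are at most $8k$ of them, and each contributes $O(\delta)$.

(iii) We may assume $v\neq0$. On the ray through $v$, we have $\rho\ge|v|+d$. So $v\notin K_i$ implies $1-\rho_i/\rho\ge d/(|v|+d)$, and (A.1) gives the bound. □
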